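# Finding Subcube Heavy Hitters When the Class Coordinate Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Kveton, Muthukrishnan, Vu and Xian showed that the subcube heavy hitters of a $d$-dimensional stream can be found in space nearly linear in $d$, provided the stream is close to a Naive Bayes model whose class is a designated coordinate. We ask what it costs not to be told which coordinate that is. Trying every coordinate takes quadratic space, and so does ignoring the model.

We keep their parameters. Frequencies of at least $\gamma$ must be told apart from frequencies below $\gamma/4$, and the model has at most $\ell$ classes and predicts every subcube frequency to within $\gamma/10$.

The exponent turns out to be $3/2$. We give an $O(\log\log d)$-pass algorithm that uses $d^{3/2}\,\mathrm{poly}(\ell/\gamma)$ space, up to polylogarithmic factors, and exponential time between passes. Conversely, for a small constant $\gamma$, every algorithm with $d^{o(1)}$ passes needs $d^{3/2-o(1)}$ space, even for binary data with two classes.

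## 1 Introduction

We study heavy hitters in high dimensional streams in which one coordinate explains the dependence among the others. Kveton et al. [11] showed that such a coordinate saves a factor of up to $d$ in space. Their algorithm must be given its index, and in their experiments it is chosen by hand: the country in one dataset, the day in another. With thousands of coordinates, one would like the algorithm to make this choice.

Formally, the stream consists of $m$ items in $[n]^d$. A *literal* is a condition $X_i=v$ on one coordinate, which an item either satisfies or *violates*. A *pattern* $Q$ is a set of literals on distinct coordinates, that is, a subcube together with a joint value. Its frequency $f(Q)$ is the fraction of items that satisfy all its literals.

**The problem.** A *subcube heavy hitter* query is a pattern $Q$ with $|Q|\le k$, presented after the last pass. The answer must be YES if $f(Q)\ge\gamma$ and NO if $f(Q)<\gamma/4$. With probability at least $3/4$, all answers must be correct simultaneously.

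A coordinate $j$ is a *candidate* if it takes at most $\ell$ values in the stream. Its *classes* are the literals $c$ on $j$ with $w_c:=f(\{c\})>0$. Among the items satisfying $c$, let $\rho_c(a)$ be the fraction that violate the literal $a$. The Naive Bayes model with class coordinate $j$ is
$$q_j(Q)=\sum_{c\text{ class of }j}w_c\,q_c(Q),\qquad q_c(Q)=\prod_{a\in Q}\bigl(1-\rho_c(a)\bigr).$$
We write $\|g-g'\|=\max_Q|g(Q)-g'(Q)|$, where $Q$ ranges over all patterns, of any size and on any of the $d$ coordinates.

> **The unknown class assumption.** Some candidate $j^*$ satisfies $\|f-q_{j^*}\|\le\alpha$, where $\alpha=\gamma/10$. The algorithm is not given $j^*$.

Throughout, $\tilde O(\cdot)$ hides factors polynomial in $\ell$, $1/\gamma$ and $\log(dmn)$.

**Related works.** Kveton et al. [11] give a one-pass sampling algorithm with $\tilde O(kd)$ space that needs no assumption, and a two-pass algorithm with $\tilde O(d)$ space when the class coordinate is known. Without a model, sampling is essentially optimal for itemset frequency sketches [12], and several other statistics of subcubes need exponential space [4]. To our knowledge, the problem above has not been studied.

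Dagan and Shamir [5] prove memory lower bounds for finding a correlated pair of coordinates when the correlation is polynomially small. Garg et al. [7] prove multi-pass lower bounds for planted bicliques and sparse signals using truncated likelihood ratios. Our lower bound belongs to this line of work. As in [3], it measures information under a null distribution.

Choosing among models by pairwise tests is the classical Scheffé method [6]. It has been studied with limited memory [1] and with few rounds [8]. In those settings the hypotheses are given. Ours are defined by the stream, and together they have about $d^2$ parameters, which is more than we can store.

**Our contributions.** Under the unknown class assumption we prove two results.

- For every $r\ge1$ and every $k\le d$, there is a $(2r+3)$-pass algorithm using $\tilde O(d^{3/2+1/(2^{r+1}-2)})$ space. In particular, $O(\log\log d)$ passes and $\tilde O(d^{3/2})$ space suffice (Theorem 3.1). The algorithm searches exhaustively between passes, within the same space.
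- For a small constant $\gamma$ and $n=\ell=2$, the product of passes and space is at least $d^{1-o(1)}\min\{k,\sqrt d\}$ (Theorem 4.5).

Together with sampling, these determine the space up to a factor $d^{o(1)}$. For that $\gamma$, constant $\ell\ge2$, polynomial $m$ and $n$, and between $C\log\log d$ and $d^{o(1)}$ passes, it is $d\cdot\min\{k,\sqrt d\}$. Thus the model gives essentially no advantage up to $k=\sqrt d$, and larger subcubes come at essentially no extra cost.

**Where $\sqrt d$ comes from.** A sample of $1/\tau$ items takes $d/\tau$ space and estimates, for all candidates at once, every rate $\rho_c(a)$ above $\tau$. Smaller rates still matter, because a pattern may contain many of them. We show that two models can be compared by looking up only about $d\tau$ small rates, and that about $d$ comparisons suffice. The costs $d/\tau$ and $d^2\tau$ balance at $\tau=d^{-1/2}$.

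## 2 The Comparison of Two Candidates

In this section we compare two models without storing either. Let $\eta=1/\lceil400/\gamma\rceil$. Let $1/\tau$ be an integer, chosen in Section 3, with $\Omega(\eta/d)\le\tau\le\eta$. Each sampling guarantee below holds with probability at least $0.99$, and we assume that all of them hold.

**The first pass.** We find the candidates and their class weights exactly. We also draw two independent samples with replacement: a *large sample* of $\tilde O(1/\tau)$ items and a *small sample* of $O(\eta^{-2}\log d)$ items.

A class is *large* if $w_c\ge\eta/\ell$. The other classes of a candidate have total weight at most $\eta$. Let $\hat\rho_c$ and $\hat q_c$ be computed from the large sample. By the Chernoff bound, for all large classes $c$ and all literals $a$,
$$|\hat\rho_c(a)-\rho_c(a)|\le\frac{\eta^2}{4\ell}\bigl(\rho_c(a)+\tau\bigr).$$
Hence $\hat\rho_c(a)\le\tau$ implies $\rho_c(a)\le2\tau$, and $\hat\rho_c(a)>\tau$ implies $\rho_c(a)\ge\tau/2$. Moreover,
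$$|\hat q_c(P)-q_c(P)|\le\eta\quad\text{for every pattern }P\text{ with }|P|\le 2\ell/(\eta\tau).\tag{1}$$
Indeed, if $\sum_{a\in P}\rho_c(a)\le2/\eta$, the errors in the factors sum to at most $\eta$. Otherwise both products are at most $e^{-1/\eta}\le\eta$.

**Tests.** Fix an ordered pair $(j,j')$ of distinct candidates, and let $\mathcal C$ be the set of their large classes. For nonempty $A\subseteq\mathcal C$, define
$$R_A=\{a:\hat\rho_c(a)\le\tau\text{ for all }c\in A\}.$$
Since $\tau<1/2$, this set is a pattern. The *profile* of a literal $a$ is the vector $v(a)\in\mathbb R^{\mathcal C}$ with $v_c(a)=\min\{\rho_c(a),2\tau\}$. After the first pass we know $R_A$, but not the profiles.

A *rule* is a convex combination of $2\ell+1$ indicator functions of sets $\{v:\langle z,v\rangle>0\}$. A *test* is a triple $(A,P,\chi)$, where $\chi$ is a rule and $P$ is a pattern of size at most $2\ell/(\eta\tau)$ that uses no coordinate of $R_A$.

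A test describes a random pattern $\mathbf Q$. It contains $P$, and it contains each $a\in R_A$ independently with probability
$$p_a=\max\{\chi(v(a)),\theta\},\qquad\theta=\min\{1,\eta/(2d\tau)\}.$$
The floor $\theta$ is what will make the test cheap to evaluate. Define
$$u_c=\sum_{a\in R_A}\chi(v(a))\,v_c(a),\qquad\phi_c=q_c(P)\,e^{-u_c},$$
$$\mathrm{lo}=\sum_{c\in A,\ c\text{ class of }j}w_c\phi_c,\qquad\mathrm{hi}=\sum_{c\in\mathcal C,\ c\text{ class of }j'}w_c\phi_c.$$
Tests separate two models almost as well as arbitrary patterns do.

**Lemma 2.1.**

(a) *Every test satisfies $\mathrm E\,q_j(\mathbf Q)\ge\mathrm{lo}-2\eta$ and $\mathrm E\,q_{j'}(\mathbf Q)\le\mathrm{hi}+\eta$.*

(b) *If $q_j(Q)-q_{j'}(Q)>3\eta$, then some test has $\mathrm{lo}-\mathrm{hi}\ge q_j(Q)-q_{j'}(Q)-5\eta$.*

*Proof.* For numbers $x_a\in[0,2\tau]$ with sum $x$,
$$0\le e^{-x}-\prod_a(1-x_a)\le\sum_a\tfrac12x_a^2e^{x_a-x}\le\tau\le\eta.\tag{2}$$

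(a) For every $c\in\mathcal C$ we have $\mathrm E\,q_c(\mathbf Q)=q_c(P)\prod_{a\in R_A}(1-p_a\rho_c(a))\le\phi_c$. If $c\in A$, then $\rho_c=v_c$ on $R_A$, so $\sum_ap_a\rho_c(a)\le u_c+\eta$. By (2), $\mathrm E\,q_c(\mathbf Q)\ge\phi_c-2\eta$. Summing over classes gives both claims.

(b) Let $A$ consist of those $c\in\mathcal C$ for which at most $1/(\eta\tau)$ literals of $Q$ have $\hat\rho_c(a)>\tau$. Every other $c\in\mathcal C$ has $\sum_{a\in Q}v_c(a)\ge1/(2\eta)$, and hence $q_c(Q)\le2\eta$.

Since $q_j(Q)>3\eta$, some $c\in A$ has $q_c(Q)>2\eta\ge2\tau$. So $A$ is nonempty. Also, no literal of $Q$ contradicts a literal of $R_A$, because it would have probability at most $2\tau$ in that class. Thus $P=Q\setminus R_A$ uses no coordinate of $R_A$, and $|P|\le2\ell/(\eta\tau)$.

The vector $\sum_{a\in Q\cap R_A}v(a)$ lies in the polytope
$$\Bigl\{\sum_{a\in R_A}x_av(a):0\le x_a\le1\Bigr\}.$$
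Each vertex uniquely maximizes some linear functional $z$, so it is the sum of those $v(a)$ with $\langle z,v(a)\rangle>0$. By Carathéodory's theorem, some rule gives $u_c=\sum_{a\in Q\cap R_A}v_c(a)$ for all $c\in\mathcal C$.

For $c\in A$, (2) now gives $|\phi_c-q_c(Q)|\le\eta$. For $c\in\mathcal C\setminus A$, we have $\phi_c\le\exp(-\sum_{a\in Q}v_c(a))\le2\eta$. Therefore $\mathrm{lo}\ge q_j(Q)-3\eta$ and $\mathrm{hi}\le q_{j'}(Q)+2\eta$. ∎

The coefficients of this rule solve linear programs with $O(\ell)$ variables and $\tilde O(1)$-bit entries. We may therefore restrict rules to rational coefficients of $\tilde O(1)$ bits. A test then takes $\tilde O(1/\tau)$ bits.

**The second pass.** Put each coordinate into a set $U$ independently with probability $\omega=\min\{1,C\tau\ell\eta^{-2}\log d\}$, for a large constant $C$. Then $|U|=\tilde O(d\tau)$.

A literal that lies in some $R_A$ has frequency at least $\eta/(2\ell)$, so each coordinate has at most $2\ell/\eta$ such literals. For all of them on $U$, and all large classes $c$ of all candidates, we compute $\rho_c(a)$ exactly. This takes $\tilde O(d^2\tau)$ space.

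**Lemma 2.2.** *After the second pass we can compute, for every test of every pair, estimates $\widehat{\mathrm{lo}}$ and $\widehat{\mathrm{hi}}$ with error at most $3\eta$.*

*Proof.* Let $\hat u_c$ be the sum defining $u_c$, restricted to literals on $U$ and divided by $\omega$. It is exact if $\omega=1$. Otherwise, suppose first that $\chi$ is a single indicator. The terms are independent and lie in $[0,2\tau/\omega]$. By Bernstein's inequality,
$$|\hat u_c-u_c|\le\eta(1+u_c)$$
except with probability $2\exp(-\Omega(\eta^2\omega/\tau))$.

Halfspaces select at most $(d+1)^{2\ell}$ subsets of $R_A$. A union bound therefore covers all pairs, all $A$, all $c$ and all indicators. The inequality extends to rules by linearity, and it implies $|e^{-\hat u_c}-e^{-u_c}|\le1.5\eta$. By (1), $\hat q_c(P)e^{-\hat u_c}$ is within $2.5\eta$ of $\phi_c$, which leaves room for rounding. ∎

For each unordered pair of candidates, the *chosen test* is the first one that maximizes $\widehat{\mathrm{lo}}-\widehat{\mathrm{hi}}$ over both orders of the pair. We do not store it, but find it by exhaustive search whenever it is needed.

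**Lemma 2.3.** *For any chosen test, one more pass and $\tilde O(d\tau)$ more space give an estimate $\hat f$ of $\mathrm E f(\mathbf Q)$ with error at most $2\eta$.*

*Proof.* The quantity $\mathrm Ef(\mathbf Q)$ is the stream average of
$$\psi(x)=\mathbf 1[x\text{ satisfies }P]\prod_{a\in R_A\text{ violated by }x}(1-p_a).$$
If $x$ violates more than $1/(\theta\eta)$ literals of $R_A$, then $\psi(x)\le\eta$, and we replace $\psi(x)$ by $0$. Otherwise $\psi(x)$ depends on at most $1/(\theta\eta)=\tilde O(d\tau)$ profiles. We know which ones, so we can compute them exactly in one pass.

Let $\hat f$ be the average of the modified $\psi$ over the small sample. That sample is independent of the chosen tests. Hoeffding's inequality bounds the sampling error by $\eta$ for all pairs simultaneously. ∎

We now define the comparison. Let the chosen test have order $(j,j')$. The candidates *tie* if $\widehat{\mathrm{lo}}-\widehat{\mathrm{hi}}\le2\alpha+14\eta$. Otherwise $j$ *beats* $j'$ if $\hat f\ge(\widehat{\mathrm{lo}}+\widehat{\mathrm{hi}})/2$, and $j'$ beats $j$ if not. Every candidate ties with itself.

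**Corollary 2.4.** *No candidate beats $j^*$. Every candidate $j$ that $j^*$ does not beat satisfies $\|f-q_j\|\le3\alpha+25\eta$.*

*Proof.* If $j^*$ comes first in the chosen order, the three lemmas give $\hat f\ge\widehat{\mathrm{lo}}-\alpha-7\eta$. If it comes second, they give $\hat f\le\widehat{\mathrm{hi}}+\alpha+7\eta$. So $j^*$ wins unless there is a tie.

In a tie, every test in either order has $\mathrm{lo}-\mathrm{hi}\le2\alpha+20\eta$. Lemma 2.1(b) then gives $\|q_j-q_{j^*}\|\le2\alpha+25\eta$. ∎

## 3 The Selection Algorithm

We need a candidate that $j^*$ does not beat, and we cannot afford to compare all pairs. A knockout tournament may accumulate error, and the gap between $\gamma$ and $\gamma/4$ leaves little room above $3\alpha$.

We use an idea from near-linear time hypothesis selection [2]: either some candidate eliminates a constant fraction of the others, or a random candidate is good. The schedule of rounds is that of parallel maximum finding [14, 8].

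**Algorithm details.** Given $r\ge1$, set $\kappa=2d^{1/(2^r-1)}$, $B=d\kappa$ and $\tau=\eta/\lceil\sqrt B\rceil$. We may assume $r\le\lceil\log_2\log_2d\rceil+1$, since that value already gives $\kappa\le4$.

> 1. Make the two passes of Section 2. In the first, also run Misra–Gries [13] on each coordinate to list $O(1/\gamma)$ values, including all those of frequency at least $\gamma/2$. Let $S$ be the set of candidates.
> 2. Repeat at most $r$ times:
>    - (a) Draw $g=\lceil C(B/|S|)\log^2d\rceil$ *pivots* from $S$ with replacement. In one pass, compare each pivot with all of $S$.
>    - (b) While pivots remain and some member of $S$ beats at least a tenth of them, call that member a *judge* and discard the pivots it beats.
>    - (c) If pivots remain, let $j$ be a uniformly random one and go to Step 3.
>    - (d) In one pass, compare this round's judges with all of $S$. Delete from $S$ every candidate that a judge beats.
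> 3. In one pass, compute $\rho_c(a)$ for all classes $c$ of $j$ and all listed literals $a$.
> 4. Answer YES to $Q$ if and only if all its literals are listed and $q_j(Q)\ge5\gamma/8$.

**Theorem 3.1.** *Under the unknown class assumption, for every $r\ge1$, there is a $(2r+3)$-pass algorithm that solves subcube heavy hitters for all $k\le d$ in $\tilde O(d^{3/2+1/(2^{r+1}-2)})$ space. In particular, $O(\log\log d)$ passes and $\tilde O(d^{3/2})$ space suffice.*

*Proof.* Each pass makes $\tilde O(B)$ comparisons. The space is therefore $\tilde O(d/\tau+d^2\tau+Bd\tau)=\tilde O(d\sqrt B)$, as claimed.

The outcomes of all comparisons are determined before any pivot is drawn. By Corollary 2.4, $j^*$ never leaves $S$.

A round has $O(\log g)=O(\log d)$ judges. Fix a set of judges that leaves more than $|S|^2/B$ members of $S$ unbeaten. It beats every pivot with probability at most $e^{-g|S|/B}\le e^{-C\log^2d}$. There are $d^{O(\log d)}$ possible sets of judges. So with probability at least $0.99$, every execution of Step 2(d) leaves at most $|S|^2/B$ candidates.

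Initially $|S|/B\le1/\kappa$. After $r$ such executions we would have $|S|\le B\kappa^{-2^r}<1$, contradicting $j^*\in S$. Hence some round selects a candidate $j$ in Step 2(c).

At that point $j^*$ beats fewer than a tenth of the remaining pivots. With probability at least $0.9$, Corollary 2.4 therefore gives
$$\|f-q_j\|\le3\alpha+25\eta<3\gamma/8.$$
If $f(Q)\ge\gamma$, all literals of $Q$ are listed and $q_j(Q)>5\gamma/8$. If $f(Q)<\gamma/4$, then $q_j(Q)<5\gamma/8$. The failure probabilities sum to less than $1/4$. ∎

Steps 3 and 4 are the data structure of [11] with a different threshold. Only $\tilde O(d)$ space is kept after the last pass, and a query takes $\tilde O(k)$ time.

## 4 The Lower Bound

We hide the class among many coordinates with the same marginal, and let it depend on a hidden set of rarely nonzero coordinates. Logarithms are to base 2, and $d$ is large. Set
$$D=\lfloor d/3\rfloor,\qquad\lambda=\lceil\log^2d\rceil,\qquad t=\lceil\sqrt{\log d}\rceil,\qquad\Gamma=(3\lambda+1)^{4t}=d^{o(1)},$$
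$$K=\min\{k-1,\lfloor\sqrt d/\Gamma\rfloor\},\qquad p=0.7/K,\qquad N=\lambda K.$$
Assume for now that $K\ge\Gamma^6$. Let $L$ be a large constant, $w=2^{-L}$ and $\gamma=0.995w$.

### 4.1 The hard streams

The *null stream* has $N$ independent items, each with the following coordinates.

- For each $i\in[D]$, two *sparse bits* $\xi_i^+$ and $\xi_i^-$, independent with mean $p$. We write $\xi_i=\xi_i^+-\xi_i^-$.
- For each $j\in[D]$, a *dense bit* $y_j$. It is generated from $L$ independent uniform *signs*, and equals 1 exactly when all of them are $+1$.
- At most two leftover coordinates, equal to 0.

These are followed by $\lfloor0.225\,wpN\rfloor$ *padding items*, in which the sparse bits are 1 and all other bits are 0.

To *plant at $j$*, choose distinct uniformly random indices $i_1,\dots,i_K$ and a uniform $\sigma\in\{\pm1\}^K$. In each of the $N$ items, the nonzero numbers among $\sigma_1\xi_{i_1},\dots,\sigma_K\xi_{i_K}$ overwrite the signs of $y_j$ in order, until either list runs out.

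For $\sigma'\in\{\pm1\}^K$, let $Q(\sigma')$ be the pattern requiring $y_j=1$ and $\xi_{i_r}^{-\sigma'_r}=0$ for all $r\in[K]$. Its size is at most $k$.

**Lemma 4.1.** *With probability $1-o(1)$, the stream planted at $j$ has the following properties.*

- *Its model $q$ with class coordinate $y_j$ satisfies $\|f-q\|<\gamma/10$.*
- *$f(Q(\sigma))\ge\gamma$.*
- *$f(Q(\sigma'))<\gamma/4$ whenever $\sigma'$ is at Hamming distance at least $0.999K$ from $\sigma$.*

*Proof.* We write $\approx$ for equality up to $\zeta w$, where $\zeta$ can be made arbitrarily small by taking $L$ and then $d$ large.

*One item.* By symmetry, $\Pr[y_j=1]=w$. If at most $L$ of the $2K$ planted sparse bits are 1, then
$$\Pr[y_j=1\mid\text{sparse bits}]=w\prod_r(1+\sigma_r\xi_{i_r}).$$
The number of planted bits equal to 1 has bounded second moment. Its law is unchanged by conditioning on $y_j=1$, and also by reweighting with this product.

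It follows that, given $y_j=1$, the sparse bits are close to independent bits with these means: $2p$ for the $K$ *doubled* bits $\xi_{i_r}^{\sigma_r}$, zero for the $K$ *silenced* bits $\xi_{i_r}^{-\sigma_r}$, and $p$ for the rest. The error is $O(1/L+1/K)$, both in total variation and in the $\ell_1$ distance between mean vectors.

*Sampling errors.* Call a pattern *short* if its size is at most $K'=\lceil K\log\log d\rceil$. By Hoeffding's inequality, with probability $1-o(1)$ every short pattern has frequency within $o(1)$ of its probability.

By the Chernoff bound, with probability $1-o(1)$ every $\rho_c(a)$, for the two classes of $y_j$, is within $O((\rho+p)/\sqrt{\log d})$ of its nominal value $\rho$. The nominal values are those of the item distribution, except that padding adds $0.225wp/(1-w)$ to the mean of each sparse bit in the class $y_j=0$.

These errors change $q_c$ by $o(1)$ on short patterns. If the nominal rates sum to at most $\log\log d$, the errors sum to $o(1)$. Otherwise both products are $o(1)$. We may therefore compute with probabilities and nominal values.

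*Short patterns.* Literals on leftover coordinates or other dense bits multiply $f$ and $q$ by a common factor of at most 1. A literal requiring a sparse bit to be 1 makes both $O(p)$. It remains to consider patterns that require zeros on a set $Z$ of sparse bits, and possibly a value of $y_j$.

Let $u=p|Z|$. Let $z$ be $p$ times the difference between the numbers of silenced and doubled bits in $Z$, so that $|z|\le\min\{u,0.7\}$. The class $y_j=1$ contributes $\approx we^{z-u}$ to both $f$ and $q$.

The class $y_j=0$ contributes $\approx e^{-u}-we^{z-u}$ to $f$. In this class the means of the bits in $Z$ sum to $\approx u+w(z+0.225u)/(1-w)$. So it contributes $\approx e^{-u}(1-w-wz-0.225wu)$ to $q$. The difference between these two contributions is
$$\approx we^{-u}\,(e^z-1-z-0.225u).$$
For $|z|\le0.7$, convexity gives $0\le e^z-1-z\le0.45|z|\le0.45u$. The displayed expression is thus at most $0.225w\,ue^{-u}<0.083w$ in absolute value. Hence $|f-q|\le0.09w$ on short patterns.

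*Long patterns.* A longer pattern contains one of size $K'$. That subpattern has frequency $o(1)$, and therefore model value at most $0.09w+o(1)$. Both $f$ and $q$ decrease as literals are added, so $\|f-q\|\le0.09w+o(1)<\gamma/10$.

Finally, $f(Q(\sigma'))\approx w\exp(-1.4\,\mathrm{dist}(\sigma,\sigma')/K)$. Since $e^{-1.3986}<0.247<0.995/4$, the other two claims follow. ∎

Let $S_i$ be the set of items with $\xi_i\ne0$. Divide the $N$ items into $\Gamma$ consecutive *blocks* of nearly equal size, and put $h=\lfloor K/\Gamma\rfloor$.

**Lemma 4.2.** *With probability $1-o(1)$:*

(i) *every $S_i$ has at most $3\lambda$ items;*

(ii) *every subset $S$ of an $S_i$ meets at least $|S|-t$ blocks;*

(iii) *for every set $H$ of at most $h$ items, fewer than $h$ indices $i$ have $|S_i\cap H|\ge t$.*

*Proof.* Part (i) follows from the Chernoff bound, since $\mathrm E|S_i|\le1.4\lambda$.

For (ii), condition on the size of $S_i$, at most $3\lambda$, and reveal its items in random order. Each lands in an already visited block with probability at most $12\lambda/\Gamma$. This happens at least $t$ times with probability at most $(36\lambda^2/\Gamma)^t\le d^{-2}$.

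For (iii), it suffices to take $|H|=h$. The events $|S_i\cap H|\ge t$ are independent, each with probability at most $(2ph)^t\le d^{-3}$. The failure probability is at most $N^hD^hd^{-3h}\le d^{-h}$. ∎

### 4.2 A small memory cannot find the class

Suppose that an algorithm's product of passes and space is at most $DK/\Gamma^6$. Its *transcript* $\Pi$ lists the memory state after each block of each pass, with the padding attached to the last block. Let $W$ consist of all sparse bits and the algorithm's coins.

In the null stream, the sign arrays of the $D$ dense coordinates are independent given $W$. The transcript has at most $DK/\Gamma^5$ bits. So for some $j$, the array $b$ of all signs of $y_j$ satisfies
$$I(\Pi;b\mid W)\le K/\Gamma^5.$$
We fix this $j$. The remaining difficulty is that planting might draw the algorithm's attention to $y_j$, after which it could learn much more about $b$.

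Given $W$, the inputs that produce a transcript $\pi$ form a product set over the blocks. Averaging over the other dense coordinates gives
$$\Pr[\Pi=\pi\mid W,b]=\prod_{J=1}^{\Gamma}g_{\pi,J}(b^J),$$
where $b^J$ is the part of $b$ in block $J$. The same formula holds after planting. Let $\mu_\pi$ be the null probability of $\pi$ given $W$, which is the product of the means of the factors.

Put $s_0=40K/\Gamma^5$. Replace each factor by 0 wherever it exceeds $2^{s_0}$ times its mean, and call the resulting product $\tilde g_\pi(b)$. If $W$ fails the conclusion of Lemma 4.2, set $\tilde g_\pi=0$. Then
$$\tilde g_\pi\le2^{\Gamma s_0}\mu_\pi,\qquad G:=\sum_\pi\tilde g_\pi\in[0,1].\tag{3}$$

**Lemma 4.3.** *In the null stream, $\mathrm EG\ge0.95-o(1)$.*

*Proof.* Let $Y_J$ be the logarithm of the ratio of $g_{\Pi,J}(b^J)$ to its mean. Then $\sum_J\mathrm EY_J=I(\Pi;b\mid W)$. Since $x\log(1/x)\le1$, the negative part of each $Y_J$ has expectation at most 1. So the positive parts have total expectation at most $K/\Gamma^5+\Gamma\le s_0/20$. Markov's inequality and Lemma 4.2 finish the proof. ∎

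The next lemma is the main step. We plant one index at a time. Low-degree terms of the change in distribution cancel across the possible indices, while high-degree terms are nearly invisible to a truncated transcript.

**Lemma 4.4.** *In the stream planted at $j$, $\mathrm EG\ge0.95-o(1)$.*

*Proof.* Fix $\sigma$ and $i_1,\dots,i_r$ with $0\le r<K$, and plant only these indices. Given $W$, the signs that have not been overwritten are independent and uniform. Let $F$ be the set of items that still have such a sign. For $x\in F$, let $\beta_x$ be the first one.

Planting $i_{r+1}=i$ multiplies the law of $b$ by the density
$$\prod_{x\in S_i\cap F}\bigl(1+\sigma_{r+1}\xi_i(x)\beta_x\bigr)=1+\mathrm{Low}_i+\mathrm{High}_i.$$
Here $\mathrm{Low}_i$ collects the terms of degrees 1 through $4t$ in $\beta$, and $\mathrm{High}_i$ collects those of higher degree. The index $i$ is uniform over at least $D/2$ unplanted indices. We bound the decrease in $\mathrm EG$ caused by each part.

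*Low degrees.* The sparse bits of unplanted indices are independent of $F$ and $\beta$. Given $F$ and $\beta$, the variables $\mathrm{Low}_i$ are therefore independent with mean zero. Each has variance at most
$$\sum_{v=1}^{4t}\binom Nv(2p)^v\le\Gamma.$$
Their average has expected absolute value at most $\sqrt{2\Gamma/D}$. Since $0\le G\le1$, this also bounds their effect on $\mathrm EG$.

*High degrees.* Fix $W$ satisfying Lemma 4.2. The density is nonnegative, and $1+\mathrm{Low}_i$ has at most $\Gamma$ terms, each of absolute value 1. Hence $\mathrm{High}_i\ge-\Gamma$.

Let $Z_\pi=\mathrm E[\tilde g_\pi\mid W]$ under the current planting, so that $\sum_\pi Z_\pi\le1$. The transcripts with $Z_\pi\le\mu_\pi/d$ cause a total decrease of at most $\Gamma/d$.

For any other $\pi$, let $\nu$ be the current law of $b$ reweighted by $\tilde g_\pi/Z_\pi$. The blocks are independent under $\nu$. By (3), its density is at most $2^s$, where
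$$s=\Gamma s_0+\log d\le41K/\Gamma^4.$$

Write $\beta_S=\prod_{x\in S}\beta_x$. Call a nonempty set $S\subseteq F$ *biased* if $|S|\le3\lambda$ and $|\mathrm E_\nu\beta_S|\ge1/\Gamma$. We follow the entropic proof of Chang's lemma [9]. Take a maximal family of biased sets whose indicator vectors are linearly independent over $\mathbb F_2$. Before reweighting, their parities are independent and uniform. Under $\nu$, each has relative entropy at least $1/(2\Gamma^2)$ from uniform, by Pinsker's inequality.

These relative entropies sum to at most $s$, so the family has at most $2s\Gamma^2$ members. Its union $H$ contains every biased set, and $|H|\le6\lambda s\Gamma^2\le h$.

Suppose $|S_i\cap H|<t$, and let $S\subseteq S_i\cap F$ with $|S|>4t$. By Lemma 4.2(ii), at least $|S|-2t\ge|S|/2$ blocks contain an item of $S\setminus H$. The part of $S$ in such a block is not biased. Independence of the blocks gives $|\mathrm E_\nu\beta_S|\le\Gamma^{-|S|/2}$, and so
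$$|\mathrm E_\nu\mathrm{High}_i|\le\sum_{v>4t}(3\lambda/\sqrt\Gamma)^v\le1/d.$$
By Lemma 4.2(iii), there are fewer than $h$ other indices $i$. For those we use $\mathrm{High}_i\ge-\Gamma$. Averaged over $i$, the transcript $\pi$ causes a decrease of at most $Z_\pi(1/d+2h\Gamma/D)$.

Over all $K$ steps, $\mathrm EG$ decreases by at most
$$K\left(\sqrt{\frac{2\Gamma}D}+\frac{\Gamma+1}d+\frac{2K}D\right).$$
This is $o(1)$ because $K\le\sqrt d/\Gamma$. ∎

We also need Kleitman's theorem [10]: a subset of $\{\pm1\}^K$ of Hamming diameter at most $2R<K$ has at most $\sum_{i\le R}\binom Ki$ elements.

**Theorem 4.5.** *There is a constant $\gamma>0$ such that the following holds for $n=\ell=2$ and $2\le k\le d$. For any randomized algorithm that solves subcube heavy hitters under the unknown class assumption, even on streams of length at most $d$, the product of passes and bits of space is at least*
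$$d\cdot\min\{k,\sqrt d\}\cdot2^{-O(\sqrt{\log d}\,\log\log d)}.$$

*Proof.* A stream with one item satisfies the assumption, and the answers reveal the item. This gives an $\Omega(d)$ bound, which suffices when $K<\Gamma^6$. Otherwise, suppose that the product is at most $DK/\Gamma^6$, and plant at the coordinate $j$ chosen above.

Given $W$ and the planted indices, a transcript $\pi$ determines the answer to every $Q(\sigma')$. Let $\Sigma_\pi$ be the set of vectors that receive YES while all vectors at distance at least $0.999K$ from them receive NO. By Lemma 4.1 and correctness,
$$\Pr[\sigma\in\Sigma_\Pi]\ge3/4-o(1).$$

The set $\Sigma_\pi$ has diameter less than $0.999K$. By Kleitman's theorem, $|\Sigma_\pi|\le2^{(1-c)K}$ for an absolute constant $c>0$. The vector $\sigma$ is uniform and independent of $W$ and the indices. Lemma 4.4 and (3) therefore give
$$\Pr[\sigma\in\Sigma_\Pi]\le\mathrm E[1-G]+\mathrm E\sum_\pi\tilde g_\pi(b)\,\mathbf 1[\sigma\in\Sigma_\pi]\le0.05+o(1)+2^{\Gamma s_0-cK}.$$
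Since $\Gamma s_0=o(K)$, this is a contradiction. ∎

Kveton et al. also ask about a class that is not observed at all. The theorem limits what is possible there.

**Corollary 4.6.** *The same lower bound holds for streams that satisfy the Naive Bayes assumption of [11], with two classes and tolerance $\gamma/10$, when the class coordinate is withheld.*

*Proof.* In the planted stream, let the withheld coordinate be a copy of $y_j$. ∎

## 5 Concluding Remarks

For large subcubes at tolerance $\gamma/10$, knowing that a class coordinate exists saves a factor of about $\sqrt d$ in space, and knowing its index saves another. The lower bound uses this tolerance, and says nothing about streams that fit the model exactly. Several questions remain.

- Can $\tilde O(d^{3/2})$ space be reached in a fixed number of passes?
- Can the tests be chosen in polynomial time, and what is the right dependence on $\ell$ and $\gamma$?
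- Is $3/2$ still the exponent, at this tolerance, when the class does not appear in the stream?
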